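# Layer Collapse Is No Better Than Layer Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Alman and Song [AS25] showed that a self-attention network with skip connections and weights at most $\eta$ can be replaced by a single layer with relative $\ell_\infty$ error $O(\eta)$. They call this layer collapse. We determine the best possible error exactly. For $L$ layers, $H$ heads and width $d$, the worst-case error of the best $k$-layer replacement is
$$(1+Hd\eta)^L-(1+Hd\eta)^k .$$
This is the error of deleting the last $L-k$ layers. No $k$-layer transformer does better, whatever its width, number of heads, weights or Lipschitz MLPs.

Deletion is also optimal, up to a factor $1+o(1)$, for wide networks with Gaussian weights of any scale $o(1/\sqrt d)$. On bounded inputs, we locate the threshold above which deletion is optimal among networks of comparable size, and below which merging the layers is better. Finally, we address the question of [AS25] about the $\ell_1$ and $\ell_2$ norms: in $\ell_p$, the optimal error on $n$ tokens is larger by a factor $\Theta(n^{1/p})$.

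## 1 Introduction

Large language models are deep stacks of attention layers [VSP+17], and their cost grows with their depth. It is therefore useful to know when a deep network can be replaced by a shallow one, and how best to do so. We study this question in the model of Alman and Song [AS25].

**Definition 1.1 (Self-attention network).** An $L$-layer self-attention network (SAN) $S$ maps $X_0=X\in\mathbb R^{n\times d}$ to $S(X)=X_L$, where
$$X_\ell=X_{\ell-1}+\mathsf{Att}_\ell(X_{\ell-1}),\qquad \mathsf{Att}_\ell(X)=\sum_{h=1}^H\mathsf{softmax}(XQ_{\ell,h}K_{\ell,h}^\top X^\top)\,XV_{\ell,h}.$$
The weight matrices are $d\times d$, and softmax acts on each row. We write $\mathcal S_\eta$ for the set of these networks whose weight entries all lie in $[-\eta,\eta]$.

**Deleting and Merging Layers.** The main theorem of [AS25] states that every $S\in\mathcal S_\eta$ has a one-layer replacement $T$ with $\mathrm{err}(S,T)=O(\eta)$, where
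$$\mathrm{err}(S,T):=\sup_{X\ne0}\frac{\|S(X)-T(X)\|_\infty}{\|X\|_\infty}$$
and $\|\cdot\|_\infty$ is the largest absolute entry. No lower bound is given there.

Each layer changes its input by a relative amount $O(\eta)$. So error $O(\eta)$ is already achieved by *deletion*, which outputs $S_k(X):=X_k$ and ignores the later layers. One would expect to do better by using those layers. For example, *merging* runs all the heads in parallel:
$$S_{\rm mrg}(X):=X+\sum_{\ell=1}^L\mathsf{Att}_\ell(X).$$
On any fixed input, this one-layer network agrees with $S$ up to $O(\eta^2)$. A replacement could also be wider, have larger weights, or use MLPs.

**Deletion Is Optimal.** We show that none of this helps, even in the constant. Throughout the paper, $1\le k<L$, $n\ge4$, $\eta>0$, and
$$a:=Hd\eta,\qquad \Delta:=(1+a)^L-(1+a)^k .$$

**Theorem 1.2 (Main result, informal version of Theorem 5.5).** *Every $S\in\mathcal S_\eta$ has $\mathrm{err}(S,S_k)\le\Delta$. There is an $S^*\in\mathcal S_\eta$ such that every $k$-layer transformer $T$, of any size, has $\mathrm{err}(S^*,T)\ge\Delta$.*

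For $k=1$ we have $\Delta=(L-1)Hd\eta+O(\eta^2)$, so the rate $O(\eta)$ cannot be improved. The optimal error tends to zero exactly when $LHd\eta\to0$. In particular, the constant hidden in [AS25] must depend on $d$ (Remark 5.8).

**Bounded Inputs.** The supremum above ranges over inputs of every size. Large inputs are not essential, because a large width has the same effect. On inputs with $\|X\|_\infty\le R$, the relevant parameter is
$$\tau:=Hd^4\eta^3R^2 .$$

**Theorem 1.3 (Informal version of Theorem 5.6).** *Fix $L$ and let $a\to0$. If $\tau\to0$, merging has error $o(\Delta)$. If $\tau\to\infty$, every $k$-layer SAN with $O(H)$ heads per layer and weights $O(\eta)$ has error at least $(1-o(1))\Delta$ on $S^*$. For $k=1$, the lower bound needs no restriction on heads or weights.*

Thus, on the unit cube and for fixed $H$, deletion is optimal throughout the range $d^{-4/3}\ll\eta\ll d^{-1}$.

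**Random Weights.** The network $S^*$ is highly structured, but typical networks behave in the same way.

**Theorem 1.4 (Informal version of Theorem A.4).** *Fix $L$ and $H$, and let $n\ge 2LH+2$. Let all weights be independent $N(0,\eta^2)$, with $d\to\infty$ and $\eta=o(1/\sqrt d)$. With probability $1-o(1)$, both deletion and the best $k$-layer transformer have error*
$$(1\pm o(1))\sqrt{2/\pi}\,(L-k)Hd\eta .$$
*If $\eta\gg d^{-5/6}$, this already holds on the unit cube against SANs of comparable size.*

**Other Norms.** Alman and Song leave the $\ell_1$ and $\ell_2$ norms as an open problem [AS25, Appendix E]. In these norms their theorem has no analogue that is independent of the context length.

**Theorem 1.5 (Informal version of Theorem 5.7).** *In the entrywise $\ell_p$ norm, the optimal worst-case error is $\Theta(n^{1/p}\Delta)$.*

**Our Approach.** We place a tiny *probe* token midway between two large, opposite tokens. Attention pushes the probe toward the side it already leans to, and each layer multiplies its displacement by about $\tau$. After $k$ layers the probe is still negligible in size, but it now attends almost entirely to one side. Each remaining layer then adds the largest update that the weight bound allows.

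Flipping the initial sign of the probe therefore flips the whole contribution of the last $L-k$ layers. A $k$-layer network amplifies the initial difference by only $O(\tau^k)$, so its two outputs are nearly equal. One of them must be wrong by almost $\Delta$.

**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 proves the perturbation bounds and the upper bounds. Section 5 proves the worst-case lower bounds, and Section 6 concludes. Random weights are treated in the appendix.

## 2 Related Work

**Rank and Layer Collapse.** Dong, Cordonnier and Loukas [DCL21] proved that attention without skip connections can lose rank doubly exponentially in depth. Layer collapse was introduced in [AS25], motivated by the role of bounded entries in fast attention algorithms [AS23]. That paper is the closest to ours, and our upper bound for deletion follows its estimate of how norms grow across layers.

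**Sensitivity of Attention.** Kim, Papamakarios and Mnih [KPM21] showed that dot-product attention is not Lipschitz, by placing a zero token among tokens of large variance. The probe is their idea. Local Lipschitz bounds like Lemma 4.1 appear in [CAP24]. The scalar recursion in Section 5 is a discrete form of the one-dimensional dynamics in [GLPR23], where tokens come to attend to the extreme ones. Our contribution is to chain these effects through exactly $k$ layers and obtain a sharp approximation bound.

**Depth Separations.** Iterating an expanding map to separate depths goes back at least to Telgarsky [Tel16]. Depth hierarchies are known for causal transformers of limited precision [CPW24, YCC25], and [YJBL26] separates one layer from two on retrieval tasks. Our bounds concern unmasked networks in exact arithmetic and give the exact error. They are consistent with universal approximation by shallow attention [HLC+25], where the domain is compact and the size of the approximating network is unrestricted.

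**Layer Pruning.** Both removing layers [GTS+24] and combining them [YCZ24] are used to compress language models. Our results concern uniform guarantees over inputs, and make no claim about accuracy on natural text.

## 3 Preliminaries

Section 3.1 gives notation, and Section 3.2 defines the replacements that we allow.

### 3.1 Basic Notation

Tokens are row vectors. For a matrix $X$, let $\|X\|_p$ be the entrywise $\ell_p$ norm, and let $\|X\|_{q,\infty}$ be the largest $\ell_q$ norm of a row. Thus $\|X\|_{\infty,\infty}=\|X\|_\infty$.

We write $\mathrm{err}^R$ for $\mathrm{err}$ with the supremum restricted to $\|X\|_\infty\le R$, and $\mathrm{err}_p$ for $\mathrm{err}$ with both norms replaced by $\|\cdot\|_p$. We write $\mathrm{Lip}_q(T,R)$ for the Lipschitz constant of $T$ on the cube $\|X\|_\infty\le R$, measured in $\|\cdot\|_{q,\infty}$. We often use
$$\Delta=a\sum_{\ell=k}^{L-1}(1+a)^\ell\ge(L-k)a\ge a. \tag{1}$$

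### 3.2 Transformers

**Definition 3.1 ($k$-layer transformer).** A $k$-layer transformer is a map $T=\Phi_k\circ A_k\circ\cdots\circ\Phi_1\circ A_1\circ\Phi_0$ from $\mathbb R^{n\times d}$ to itself, where:

- Each $\Phi_j$ is a globally Lipschitz map between matrix spaces of any widths.
- Each $A_j$ is a residual attention layer with any number of heads and any weights. A head may use logits $x_iW_{i,i'}x_{i'}^\top+b_{i,i'}$ and any fixed mask.

This covers all $k$-layer SANs. It also covers embeddings, absolute and rotary positional encodings, MLPs with Lipschitz activations, and layer normalization with a positive stabilizing constant. All parameters may depend on $n$ and on the network being approximated.

**Definition 3.2 (Gains).** A head has *gains* $(\gamma,\omega)$ in $\ell_q$ if $\|xV\|_q\le\gamma\|x\|_q$ and $|xWy^\top|\le\omega\|x\|_q\|y\|_q$ for all $x,y$ and each of its logit matrices $W$. A SAN is *$(\Gamma,\omega)$-bounded* if, in each layer, its heads have gains $(\gamma_h,\omega)$ with $\sum_h\gamma_h\le\Gamma$.

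**Fact 3.3.** *Every $S\in\mathcal S_\eta$ is $(a,d^3\eta^2)$-bounded in $\ell_q$, for every $q\in[1,\infty]$.*

*Proof.* Each entry of $xV$, $xQ$ or $xK$ has absolute value at most $\eta\|x\|_1\le\eta d^{1-1/q}\|x\|_q$. Hence $\|xV\|_q\le d\eta\|x\|_q$ and $|\langle xQ,yK\rangle|\le d^3\eta^2\|x\|_q\|y\|_q$. ∎

## 4 Perturbation Property

We treat one head in Section 4.1, several layers in Section 4.2, and deletion and merging in Section 4.3. In this section, $\|\cdot\|$ means $\|\cdot\|_{q,\infty}$ for a fixed $q$.

### 4.1 Perturbation of One Head

**Lemma 4.1.** *Let $F$ be a head with gains $(\gamma,\omega)$, and let $\|X\|,\|Y\|\le r$. Then:*

- ***Part 1.*** $\|F(X)\|\le\gamma\|X\|$.
- ***Part 2.*** $\|F(X)-F(Y)\|\le\gamma(1+2\omega r^2)\|X-Y\|$.

*Proof.* Write $F(X)=PXV$, where $P$ is the softmax of the logit matrix $E$. The rows of $PX$ are convex combinations of the rows of $X$, which proves Part 1.

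For Part 2, differentiate along the segment from $X$ to $Y$. We have $|\dot E_{ij}|\le2\omega r\|X-Y\|$ and $\dot P_{ij}=P_{ij}(\dot E_{ij}-\sum_mP_{im}\dot E_{im})$. Therefore
$$\sum_j|\dot P_{ij}|\le\Big(\sum_jP_{ij}\dot E_{ij}^2\Big)^{1/2}\le2\omega r\|X-Y\|,$$
where the first step bounds a mean absolute deviation by a root mean square. Hence $\|\dot PX+P\dot X\|\le(2\omega r^2+1)\|X-Y\|$. Multiplying by $V$ and integrating gives the claim. ∎

### 4.2 Perturbation of $k$ Layers

**Lemma 4.2.**

- ***Part 1.*** *Every $k$-layer transformer $T$ has a constant $C_T$ such that $\mathrm{Lip}_q(T,R)\le C_TR^{2k}$ for all $R\ge1$.*
- ***Part 2.*** *On inputs with $\|X\|\le r$, a $(\Gamma,\omega)$-bounded $k$-layer SAN has Lipschitz constant at most $\big(1+\Gamma+2\Gamma\omega r^2(1+\Gamma)^{2k}\big)^k$.*

*Proof.* **Part 1.** Each $\Phi_j$ has at most linear growth, and so does each $A_j$ by Part 1 of Lemma 4.1. So all intermediate states have norm $O(R)$. By Part 2 of that lemma, each $A_j$ contributes a factor $O(R^2)$ to the Lipschitz constant. Each $\Phi_j$ contributes a constant factor.

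**Part 2.** All intermediate states have norm at most $(1+\Gamma)^kr$. Apply Lemma 4.1 with this radius in each layer. ∎

### 4.3 Upper Bounds for Deletion and Merging

**Lemma 4.3.** *Let $S$ be a $(\Gamma,\omega)$-bounded $L$-layer SAN, and let $\|X\|\le r$. Then:*

- ***Part 1.*** *For $0\le j\le\ell\le L$, we have $\|X_\ell-X_j\|\le\big((1+\Gamma)^\ell-(1+\Gamma)^j\big)\|X\|$.*
- ***Part 2.*** *If $\Gamma\le1$, then $\|S(X)-S_{\rm mrg}(X)\|\le O_L\big(\Gamma^2(1+\omega r^2)\big)\|X\|$.*

*Proof.* **Part 1.** Lemma 4.1 and induction give $\|X_{i+1}-X_i\|\le\Gamma\|X_i\|\le\Gamma(1+\Gamma)^i\|X\|$. Sum over $j\le i<\ell$.

**Part 2.** The difference equals $\sum_\ell(\mathsf{Att}_\ell(X_{\ell-1})-\mathsf{Att}_\ell(X))$. Part 1 gives $\|X_{\ell-1}\|\le2^Lr$ and $\|X_{\ell-1}-X\|\le2^L\Gamma\|X\|$. Now apply Part 2 of Lemma 4.1 to each head. ∎

## 5 Amplification Property

Section 5.1 defines the hard network. Sections 5.2 and 5.3 follow the probe through the first $k$ layers and the remaining layers. Section 5.4 derives the theorems.

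### 5.1 The Hard Network

Let $S^*$ be the network in which every entry of every weight matrix equals $\eta$. For $x\in[-1,1]^n$, let $X(x)$ be the matrix whose $i$-th row is $Rx_i(1,\dots,1)$. Put $B:=d^3\eta^2R^2$, so that $\tau=aB$.

On such a matrix, every head has logits $Bx_ix_j$, and its value matrix multiplies each row by $d\eta$. So a layer of $S^*$ preserves this form and acts on $x$ by
$$x_i\ \leftarrow\ x_i+a\,m_x(Bx_i),\qquad m_x(\theta):=\frac{\sum_jx_je^{\theta x_j}}{\sum_je^{\theta x_j}}. \tag{2}$$
Equal entries remain equal under (2).

**Fact 5.1.** *The function $m_x$ is nondecreasing, and $m_x(0)$ is the mean $\bar x$. If at least $\psi n$ entries of $x$ equal $y$, then $m_x(\theta)\ge y-\ln(1/\psi)/\theta$ for all $\theta>0$.*

*Proof.* The function $\Psi(\theta)=\ln(\frac1n\sum_je^{\theta x_j})$ is convex, with $\Psi(0)=0$ and $\Psi'=m_x$. Thus $\theta m_x(\theta)\ge\Psi(\theta)\ge\theta y+\ln\psi$. ∎

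### 5.2 The First $k$ Layers

**Lemma 5.2.** *Suppose that:*

- *$s,t\ge1$ are integers with $2s+2t\le n$, and $\psi:=s/n$;*
- *$B\ge1$, $G:=\psi\tau\ge1$, and $\epsilon:=G^{1/2-k}/B$;*
- *$x$ has $s$ entries equal to each of $1$ and $-1$, has $t$ entries (the probes) equal to each of $\epsilon$ and $-\epsilon$, and is zero elsewhere.*

*Then after $\ell$ layers the probes have values $\pm u_\ell$ with $u_\ell>0$, and $Bu_k\ge\sqrt G$.*

*Proof.* When the entries are symmetric about zero, $m_x$ is odd and nondecreasing. By induction, after $\ell$ layers the entries are $\pm y_\ell$, $\pm u_\ell$ and $0$, with $0<u_\ell\le y_\ell$ and $y_\ell\ge1$. For such a vector and any $\theta>0$,
$$m_x(\theta)\ge\frac{2s\,y_\ell\sinh(\theta y_\ell)}{n\cosh(\theta y_\ell)}\ge2\psi\tanh\theta\ge\psi\min\{\theta,1\}.$$
Here the first step pairs opposite entries, drops the probes from the numerator and uses $u_\ell\le y_\ell$ in the denominator. The second step uses $y_\ell\ge1$. The third uses the concavity of $\tanh$ on $[0,\infty)$ and $\tanh1>1/2$.

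By (2), the numbers $\theta_\ell:=Bu_\ell$ satisfy $\theta_{\ell+1}\ge G\min\{\theta_\ell,1\}$. Since $\theta_0=G^{1/2-k}$, induction gives $\theta_\ell\ge G^{\ell-k+1/2}$ for all $\ell\le k$. ∎

### 5.3 The Remaining Layers

**Lemma 5.3.** *Let $x\in[-1,1]^n$ be any input, and suppose that:*

- *at least $\psi n$ entries of $x$ equal $1$, where $0<\psi<1$, and $\kappa:=\ln(1/\psi)$;*
- *$B\ge\kappa$ and $M\ge\kappa$;*
- *some entry has a value $u_k\ge M/B$ after $k$ layers.*

*Then after $L$ layers that entry has a value $u_L\ge(1-\kappa/B-\kappa/M)\Delta$.*

*Proof.* Let $y_\ell$ be the value after $\ell$ layers of the entries that start at $1$. If $y_\ell\ge1$, Fact 5.1 gives $y_{\ell+1}\ge y_\ell+a(y_\ell-\kappa/B)$. By induction, $y_\ell\ge1$ and $y_\ell-\kappa/B\ge(1+a)^\ell(1-\kappa/B)$ for all $\ell$.

If $Bu_\ell\ge M$, Fact 5.1 also gives $u_{\ell+1}\ge u_\ell+a(y_\ell-\kappa/M)\ge u_\ell$. So this inequality holds for every $\ell\ge k$. We get
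$$u_L\ge\Big(1-\frac\kappa B\Big)\,a\sum_{\ell=k}^{L-1}(1+a)^\ell-(L-k)a\,\frac\kappa M\ge\Big(1-\frac\kappa B-\frac\kappa M\Big)\Delta,$$
where the first step sums the increments and the second uses (1). ∎

### 5.4 Putting It All Together

**Lemma 5.4.** *Keep the notation of Lemma 5.2, let $\kappa:=\ln(1/\psi)$, and suppose that $B,\sqrt G\ge\max\{1,\kappa\}$. For any map $T$, put*
$$\rho:=1-\frac\kappa B-\frac\kappa{\sqrt G}-\frac{\mathrm{Lip}_\infty(T,R)}{G^{k+1/2}} .$$
*Then:*

- ***Part 1.*** $\mathrm{err}^R(S^*,T)\ge\rho\Delta$.
- ***Part 2.*** *For $1\le p<\infty$, we have $\mathrm{err}_p(S^*,T)\ge\big(\frac t{s+t\epsilon^p}\big)^{1/p}\rho\Delta$.*

*Proof.* We may assume $\rho>0$. Let $X^+=X(x)$ with $x$ as in Lemma 5.2, and obtain $X^-$ by negating the probe rows. By Lemma 5.2, and Lemma 5.3 with $M=\sqrt G$, every entry in a probe row of $S^*(X^+)-S^*(X^-)$ has absolute value
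$$2Ru_L\ge2R\,(1-\kappa/B-\kappa/\sqrt G)\,\Delta .$$
On the other hand, $\|X^+-X^-\|_\infty=2R\epsilon$, and $\epsilon=a\psi G^{-k-1/2}\le\Delta G^{-k-1/2}$ by (1).

Let $D^\pm:=S^*(X^\pm)-T(X^\pm)$. It follows that all $2td$ entries in the probe rows of $D^+-D^-$ have absolute value at least $2R\rho\Delta$. By the triangle inequality, for each $p\in[1,\infty]$, one of $D^+$ and $D^-$ has $\ell_p$ norm at least $(2td)^{1/p}R\rho\Delta$. Finally, $\|X^\pm\|_\infty=R$ and $\|X^\pm\|_p^p=2dR^p(s+t\epsilon^p)$. ∎

**Theorem 5.5 (Formal version of Theorem 1.2).** *With $T$ ranging over all $k$-layer transformers,*
$$\max_{S\in\mathcal S_\eta}\ \inf_T\ \mathrm{err}(S,T)=\Delta .$$
*The maximum is attained by $S^*$, and for $S^*$ the infimum is attained by deletion.*

*Proof.* Fact 3.3 and Lemma 4.3 give $\mathrm{err}(S,S_k)\le\Delta$ for every $S\in\mathcal S_\eta$.

For the lower bound, fix $T$, take $s=t=1$ in Lemma 5.4, and let $R\to\infty$. Both $B$ and $G$ are positive multiples of $R^2$, while $\mathrm{Lip}_\infty(T,R)=O(R^{2k})$ by Lemma 4.2. Hence $\rho\to1$. ∎

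**Theorem 5.6 (Formal version of Theorem 1.3).** *Let $a\le1$, $R>0$ and $C\ge1$. The following bounds hold uniformly in $n$.*

- ***Part 1.*** *Every $S\in\mathcal S_\eta$ has $\mathrm{err}^R(S,S_{\rm mrg})\le O_L(a+\tau)\,\Delta$.*
- ***Part 2.*** *Every $k$-layer SAN $T$ with at most $CH$ heads per layer and weights in $[-C\eta,C\eta]$ has $\mathrm{err}^R(S^*,T)\ge(1-O_{C,k}(\tau^{-1/2}))\,\Delta$.*
- ***Part 3.*** *If $k=1$, every one-layer SAN $T$, with any number of heads and any weights, has $\mathrm{err}^R(S^*,T)\ge(1-O(\tau^{-1/2}))\,\Delta$.*

*Proof.* **Part 1.** Lemma 4.3 bounds the error by $O_L(a^2(1+B))=O_L(a(a+\tau))$. Now use (1).

In the other two parts we may assume that $\tau$ exceeds a large constant, since otherwise the bounds are vacuous. Note that $B\ge\tau$.

**Part 2.** The network $T$ is $(C^2a,C^2d^3\eta^2)$-bounded, so Lemma 4.2 gives
$$\mathrm{Lip}_\infty(T,R)\le\big(1+C^2+2C^4\tau(1+C^2)^{2k}\big)^k=O_{C,k}(\tau^k). \tag{3}$$
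Apply Lemma 5.4 with $t=1$ and $s=\lfloor n/2\rfloor-1$. Then $\psi\ge1/5$, so $G\ge\tau/5$ and $\rho\ge1-O_{C,k}(\tau^{-1/2})$.

**Part 3.** A zero token attends uniformly in every head. So there is a number $c$, depending only on $T$, with the following property: whenever $x_i=0$, the $(i,1)$ entry of $T(X(x))$ equals $Rc\bar x$. We may assume that $\mathrm{err}^R(S^*,T)\le\Delta$.

First take $x=(1,\dots,1,0)$, so that $\bar x\ge3/4$. By Lemma 4.3, the entries in the last row of $S^*(X(x))$ have absolute value at most $R(\Delta+a)\le2R\Delta$. Hence $\frac34|c|\le3\Delta$, that is, $|c|\le4\Delta$.

Next let $x$ have $\lfloor(n-1)/2\rfloor$ entries equal to $1$, equally many equal to $-1+\tau^{-1/2}$, and zeros elsewhere. Then $\tau^{-1/2}/4\le\bar x\le\tau^{-1/2}/2$. After one layer of $S^*$, a zero entry becomes $a\bar x\ge\sqrt\tau/(4B)$. Lemma 5.3, with $\psi=1/4$ and $M=\sqrt\tau/4$, shows that the corresponding output entry of $S^*$ is at least $R(1-O(\tau^{-1/2}))\Delta$. The output entry of $T$ is at most $2R\tau^{-1/2}\Delta$. ∎

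**Theorem 5.7 (Formal version of Theorem 1.5).** *For $1\le p<\infty$, with $T$ ranging over all $k$-layer transformers,*
$$(\lfloor n/2\rfloor-1)^{1/p}\,\Delta\ \le\ \sup_{S\in\mathcal S_\eta}\ \inf_T\ \mathrm{err}_p(S,T)\ \le\ n^{1/p}\,\Delta .$$

*Proof.* Lemma 4.3 with $q=p$ gives
$$\|S(X)-S_k(X)\|_p\le n^{1/p}\Delta\|X\|_{p,\infty}\le n^{1/p}\Delta\|X\|_p .$$
For the lower bound, apply Part 2 of Lemma 5.4 with $s=1$ and $t=\lfloor n/2\rfloor-1$. As $R\to\infty$, we have $\epsilon\to0$ and, as before, $\rho\to1$. ∎

**Remark 5.8 (The factor $d$).** The estimates in [AS25] use $\|AB\|_\infty\le\|A\|_\infty\|B\|_\infty$, which for the entrywise norm needs an extra factor of the inner dimension. Theorem 5.5 shows that this factor is unavoidable. If $\eta$ instead bounds the $\ell_\infty\to\ell_\infty$ operator norms of the weights, the theorem holds with $a=H\eta$: use Lemma 4.3 and the network whose entries all equal $\eta/d$.

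**Remark 5.9 (Larger replacements).** In Part 2 of Theorem 5.6, let $C=\tau^c$ for a constant $c$, and let $\tau\to\infty$. By (3), the Lipschitz constant is $O_k(\tau^{k'})$ with $k'=\lceil k+4ck(k+1)\rceil$. If $k'<L$, Lemma 5.4 applied with $k'$ shows that $T$ is asymptotically no better than keeping the first $k'$ layers of $S^*$. So polynomially more heads and larger weights are worth only a number of layers that is independent of $L$.

## 6 Conclusion

The $O(\eta)$ bound for layer collapse is tight, and deleting layers attains the optimal constant. In the uniform sense of [AS25], a network with small weights is close to a shallow one only because its later updates are small. In the worst case, and asymptotically for random weights, a shallow network cannot reduce the error by trying to reproduce those updates.

# Appendix

**Roadmap.** Appendix A proves the result for random weights. Appendix B states the limitations of this work.

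## A Random Weights

Section A.1 builds one token for each head. Section A.2 follows the probe, and Section A.3 proves the theorem.

Fix $L$, $H$ and $k$, let $d\ge2$, and let $n\ge2LH+2$ be arbitrary. All weights are independent $N(0,\eta^2)$. Put
$$\sigma:=\eta\sqrt d,\qquad \tilde B:=\sigma^2dR^2,\qquad \tilde\tau:=\sigma\tilde B=\eta^3d^{5/2}R^2,\qquad \mu:=\sqrt{2/\pi},\qquad \xi:=d^{-1/3}.$$
Let $\hat Q,\hat K,\hat V$ be the weight matrices divided by $\sigma$, so their entries are $N(0,1/d)$. Let $\hat W:=\hat Q\hat K^\top$.

We divide all tokens by $R\sqrt d$. The input rows then lie in $[-d^{-1/2},d^{-1/2}]^d$ and have Euclidean norm at most $1$. A head has logits $\tilde Bx_i\hat Wx_j^\top$ and adds $\sigma\sum_jP_{ij}x_j\hat V$ to row $i$.

Fix $\delta\in(0,1/2)$. Hidden constants depend only on $L$, $H$ and $\delta$. For vectors, $O(\cdot)$ refers to the Euclidean norm.

### A.1 One Token for Each Head

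The token for a head has two jobs. A $\delta$ fraction of its coordinates attracts that head's attention, and the remaining coordinates maximize the first coordinate of its value.

**Definition A.1.** Let $z_0:=d^{-1/2}(1,\dots,1)$. For $\ell=1,\dots,L$ and each head $\alpha=(\ell,h)$:

- Let $g_\alpha:=z_{\ell-1}\hat W_\alpha$, and let $v_\alpha$ be the first column of $\hat V_\alpha$.
- Let $y_\alpha\in\{\pm d^{-1/2}\}^d$ have the signs of $g_\alpha$ in its first $\lfloor\delta d\rfloor$ coordinates, and the signs of $v_\alpha$ in the others.

Put $w_\ell:=\sum_hy_{\ell,h}\hat V_{\ell,h}$. Set $z_\ell:=w_\ell$ if $\ell\le k+1$, and $z_\ell:=z_{\ell-1}+w_\ell$ otherwise.

**Lemma A.2.** *With probability $1-o(1)$ as $d\to\infty$, the following hold for all heads $\alpha=(\ell,h)$ and $\beta$.*

- ***Part 1.*** *The matrices $\hat Q_\alpha,\hat K_\alpha,\hat V_\alpha$ have spectral norm at most $3$. Every column of $\hat V_\alpha$ has $\ell_1$ norm at most $(\mu+\xi)\sqrt d$.*
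- ***Part 2.*** $\langle y_\alpha,v_\alpha\rangle=(1-\delta)\mu+O(\xi)$.
- ***Part 3.*** $\langle g_\alpha,y_\beta\rangle=\|z_{\ell-1}\|_2\,\big(\delta\mu\,\mathbf 1[\alpha=\beta]+O(\xi)\big)$.
- ***Part 4.*** *$1/3\le\|z_j\|_2\le3LH$ for $0\le j\le L$.*

*Proof.* **Part 1.** We use two standard facts [DS01]. A $d\times d$ standard Gaussian matrix has spectral norm above $2\sqrt d+r$ with probability at most $e^{-r^2/2}$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $r$ with probability at most $e^{-r^2/2}$. By the second fact, each column fails with probability at most $e^{-d\xi^2/2}$. A union bound finishes this part.

**Parts 2 and 3.** Reveal the heads in lexicographic order. The vector $z_{\ell-1}$ depends only on earlier layers. It is nonzero almost surely, because for $\ell\geq 2$ its second coordinate is conditionally a nondegenerate Gaussian.

Put $\hat g_\alpha:=g_\alpha/\|z_{\ell-1}\hat Q_\alpha\|_2$. Given the earlier heads and $\hat Q_\alpha$, the vectors $\hat g_\alpha$ and $v_\alpha$ are independent $N(0,I/d)$. Hence all $2LH$ of these vectors are independent, and $y_\alpha$ is a coordinatewise function of $(\hat g_\alpha,v_\alpha)$.

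Each of $\langle y_\alpha,v_\alpha\rangle$, $\langle\hat g_\alpha,y_\beta\rangle$ and $\|z_{\ell-1}\hat Q_\alpha\|_2^2/\|z_{\ell-1}\|_2^2$ is therefore an average of $d$ independent variables of variance at most $2$. Up to $O(1/d)$, their means are $(1-\delta)\mu$, $\delta\mu\mathbf 1[\alpha=\beta]$ and $1$. By Chebyshev's inequality, each is within $\xi$ of its mean with probability $1-O(d^{-1/3})$.

**Part 4.** We have $\|z_0\|_2=1$. Part 1 gives $\|w_\ell\|_2\le3H$. By Part 2, the first coordinate of $w_\ell$ is $H(1-\delta)\mu+O(\xi)$, which is at least $1/3$ for large $d$. ∎

### A.2 The Path of the Probe

**Lemma A.3.** *Suppose that:*

- *the conclusions of Lemma A.2 hold;*
- *$\zeta:=\xi+\sigma+\tilde\tau^{-1/2}$ is smaller than a suitable constant;*
- *the input has $s:=\lfloor(n-2)/(2LH)\rfloor$ copies of each $y_\alpha$ and of each $-y_\alpha$, two probes $\pm\epsilon z_0$ with $\epsilon:=\sigma\tilde\tau^{-k-1/2}$, and zeros elsewhere.*

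*Then the probes end at $\pm u_L$, where $u_L=\sigma(z_L+O(\zeta))$.*

*Proof.* A layer commutes with negation and with permutations of the rows. So the rows stay symmetric under negation, and they always sum to zero. Let $\pm u_\ell$ be the probes after $\ell$ layers, and put $\phi:=2s/n=\Theta(1)$. The network is $(3H\sigma,9\sigma^2)$-bounded in $\ell_2$. By Lemma 4.3, every row stays within $O(\sigma)$ of its initial value.

Suppose that $u_{\ell-1}=\lambda(z_{\ell-1}+O(\zeta))$ for some $\lambda>0$. By Part 3 of Lemma A.2, the logit of this probe on row $j$ in head $\alpha=(\ell,h)$ is
$$E_j=\tilde B\lambda\,(c_\ell\chi_j+O(\zeta)),\qquad c_\ell:=\delta\mu\|z_{\ell-1}\|_2=\Theta(1). \tag{4}$$
Here $\chi_j=\pm1$ if row $j$ started at $\pm y_\alpha$, and $\chi_j=0$ otherwise.

*The first $k$ layers.* We claim that for $0\le\ell\le k$,
$$u_\ell=\lambda_\ell(z_\ell+O(\zeta)),\qquad \tilde B\lambda_\ell=\Theta(\tilde\tau^{\ell-k+1/2}).$$
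This holds for $\ell=0$ with $\lambda_0=\epsilon$. Assume it for $\ell-1<k$, and write $\lambda=\lambda_{\ell-1}$. Then $\tilde B\lambda=O(\zeta)$, and $\sum_jE_j=0$ because the current rows $x_j$ sum to zero. So the attention weights of the probe are $P_j=\frac1n(1+E_j+O(\tilde B^2\lambda^2))$. We obtain
$$\sum_jP_jx_j=\frac1n\sum_jE_jx_j+O(\tilde B^2\lambda^2)=\tilde B\lambda\,(\phi c_\ell y_\alpha+O(\zeta)),$$
where the first step uses $\sum_jx_j=0$ and the second uses (4). Multiplying by $\sigma\hat V_\alpha$ and summing over the heads gives
$$u_\ell=u_{\ell-1}+\tilde\tau\lambda\,(\phi c_\ell w_\ell+O(\zeta)).$$
The term $u_{\ell-1}=O(\lambda)$ is absorbed in the error, since $1/\tilde\tau\le\zeta$. The claim follows with $\lambda_\ell=\tilde\tau\lambda\phi c_\ell$.

*The remaining layers.* We claim that $u_\ell=\sigma(z_\ell+O(\zeta))$ for $\ell>k$. In layer $\ell$, equation (4) applies with $\lambda=\lambda_k$ if $\ell=k+1$, and by induction with $\lambda=\sigma$ otherwise. In both cases $\tilde B\lambda=\Omega(\sqrt{\tilde\tau})$.

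The logits of the $s$ copies of $y_\alpha$ thus exceed all other logits by $\Omega(\sqrt{\tilde\tau})$. The other rows receive total weight at most $(n/s)e^{-\Omega(\sqrt{\tilde\tau})}=O(\zeta)$. Hence
$$u_\ell=u_{\ell-1}+\sigma(w_\ell+O(\zeta)).$$
Since $u_k=O(\sigma\tilde\tau^{-1/2})=O(\sigma\zeta)$, the claim follows from the definition of $z_\ell$. ∎

### A.3 Proof of Theorem 1.4

**Theorem A.4 (Formal version of Theorem 1.4).** *Let $d\to\infty$ with $\eta\sqrt d\to0$, and put $\tilde\Delta:=\mu(L-k)Hd\eta$. With probability $1-o(1)$:*

- ***Part 1.*** *Deletion has $\mathrm{err}(S,S_k)\le(1+o(1))\tilde\Delta$.*
- ***Part 2.*** *Every $k$-layer transformer $T$ has $\mathrm{err}(S,T)\ge(1-o(1))\tilde\Delta$.*
- ***Part 3.*** *Fix $C$, and let $R=R(d)$ satisfy $\tilde\tau\to\infty$. Every $k$-layer SAN $T$ with at most $C$ heads per layer and weight matrices of spectral norm at most $C\eta\sqrt d$ has $\mathrm{err}^R(S,T)\ge(1-o(1))\tilde\Delta$.*
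- ***Part 4.*** *If instead $\tilde\tau\to0$, then $\mathrm{err}^R(S,S_{\rm mrg})=o(\tilde\Delta)$.*

*Proof.* We work on the event of Lemma A.2. When $\|X\|_\infty=R$, an error $e$ in a normalized entry is a relative error $e\sqrt d$. Also $\sigma\sqrt d=d\eta$.

**Part 1.** Normalize a given input using $R=\|X\|_\infty$. Every row $x$ stays within $O(\sigma)$ of $[-d^{-1/2},d^{-1/2}]^d$. So for each column $v$ of each $\hat V_\alpha$,
$$|\langle x,v\rangle|\le\|v\|_1/\sqrt d+O(\sigma)\|v\|_2\le\mu+o(1).$$
Each of the $(L-k)H$ deleted heads therefore changes each entry by at most $\sigma(\mu+o(1))$.

**Parts 2 and 3.** Compare the input of Lemma A.3 with the same input after swapping the two probes. In normalized units, these inputs are at distance $2\epsilon$ in $\|\cdot\|_{2,\infty}$, and their outputs differ by $2u_L$ in a probe row. The first coordinate of $z_L$ is $(L-k)H(1-\delta)\mu+O(\xi)$. As in Lemma 5.4, the triangle inequality gives, for every map $T$,
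$$\mathrm{err}^R(S,T)\ge d\eta\,\Big((L-k)H(1-\delta)\mu-O(\zeta)-\frac{\mathrm{Lip}_2(T,R)}{\tilde\tau^{k+1/2}}\Big). \tag{5}$$

The event of Lemma A.2 does not depend on $R$ or $T$. For Part 2, we can thus fix $d$ and $T$ and let $R\to\infty$. Then $\zeta\to\xi+\sigma$, and the last term of (5) vanishes by Part 1 of Lemma 4.2.

For Part 3, $T$ is $(C^2\sigma,C^2\sigma^2)$-bounded in $\ell_2$. Part 2 of Lemma 4.2 with $r=R\sqrt d$ gives $\mathrm{Lip}_2(T,R)=O_C(\tilde\tau^k)$, so the last term of (5) is $o(1)$.

In both cases the error is at least $(1-\delta-o(1))\tilde\Delta$. The constant $\delta$ was arbitrary, which gives the claims.

**Part 4.** Apply Part 2 of Lemma 4.3 in $\ell_2$, with $\Gamma=3H\sigma$, $\omega=9\sigma^2$ and $r=R\sqrt d$. Since $\|X\|_{2,\infty}\le\sqrt d\|X\|_\infty$, the relative error is at most
$$O\big(\sigma^2(1+\tilde B)\sqrt d\big)=O(\sigma+\tilde\tau)\,d\eta=o(\tilde\Delta).$$
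∎

## B Limitations

As in [AS25], the error is a supremum over inputs. Our hard inputs contain a token near zero, and we prove nothing about average error. The networks being approximated have no MLPs or normalization, although their replacements may.

For $k\ge2$, the lower bounds on a fixed cube require a bound on the Lipschitz constant of the replacement. We do not determine the optimal rate below the threshold $\tau\approx1$. The two sides of Theorem 5.7 differ by a factor of at most $5^{1/p}$, which tends to $2^{1/p}$ as $n$ grows.
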